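# Mixed Flag Curvature of $\mathbb{SL}(n)$: A Short Proof from Three Jacobi Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Mukuta, Yang, Ye and Harada recently showed that the special linear group, with its left invariant Schatten-$p$ metric, has positive, zero and negative flag curvature around a single flagpole at every point. Their proof computes the Hessian of the Schatten norm, solves for the connection, and applies a curvature formula for homogeneous spaces. We prove the same theorem, for all $n\ge2$ and $1<p<\infty$, without these three steps. Left and right translations supply three explicit Jacobi fields along a diagonal geodesic. Adding and subtracting their Jacobi equations writes one curvature as a square and another as minus a sum of squares. We also give a short proof of the accompanying bounds on the mixed-curvature and coupling capacities.

## 1 Introduction

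The signs of curvature on a Lie group are a classical subject (Wolf, 1964; Milnor, 1976). They also matter in representation learning, where the curvature of a latent space affects which data it can embed faithfully. Li et al. (2026) proposed the latent space $\mathbb{SL}_p(n)$, which is $\mathrm{SL}(n,\mathbb R)$ with the left invariant Finsler metric given by the Schatten-$p$ norm. Their main theorem states that all three signs of flag curvature occur around one flagpole.

Their proof has two computational stages. First, it finds the fundamental tensor on each root block by second order spectral calculus. Second, it solves for the connection on that block and substitutes the result into the curvature formula of Huang (2015). The final signs do not depend on the numbers so obtained, which suggests a question: *do the symmetries of the space already force the signs?*

We show that they do. Let $X$ be diagonal, let $d\neq0$ be the difference of its $i$-th and $j$-th entries, and let $E_{ij}$ denote the matrix units. Along the geodesic $e^{tX}$, isometries produce **three Jacobi fields**, which after left translation to the identity are

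$$
e^{-dt}E_{ij},\qquad e^{dt}E_{ji},\qquad E_{ij}-E_{ji}.
$$

Their initial values are linearly dependent, so their Jacobi equations overdetermine the curvature. The resulting relation, together with the skew symmetry of covariant differentiation, gives both strict signs.

The statements in Section 2 are due to Li et al. (2026), and our contribution is their proofs. Appendix A discusses earlier work, and Appendix B contains the complete arguments.

## 2 The $\mathbb{SL}$ Space and Its Curvature

### 2.1 Schatten-$p$ Finsler Structure

Fix $n\geq2$ and $1<p<\infty$. The space $\mathbb{SL}_p(n)$ is the group of real $n\times n$ matrices of determinant one, with the tangent norm

$$
F_p(P,V)=\|P^{-1}V\|_{S_p},\qquad \|Z\|_{S_p}^p=\operatorname{tr}\big((Z^\top Z)^{p/2}\big). \tag{1}
$$

Left translations are isometries. So are right translations by $\mathrm{SO}(n)$ and conjugations by $\mathrm O(n)$, because orthogonal conjugation preserves singular values.

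A tangent vector $Y$ is *regular* if it has full rank. For such $Y$, the fundamental tensor $g_Y$ is the Hessian of $\frac12F_p^2(P,\cdot)$ at $Y$. Write $\mathcal R^Y$ for the Chern curvature with reference vector $Y$, and $R_YU=\mathcal R^Y(U,Y)Y$ for the Jacobi operator. For $U$ linearly independent of $Y$, the flag curvature is

$$
K_F(Y,\operatorname{span}\{Y,U\})=\frac{g_Y(R_YU,U)}{g_Y(Y,Y)g_Y(U,U)-g_Y(Y,U)^2}. \tag{2}
$$

### 2.2 Mixed Curvature and Coupling

**Theorem 2.1 (Pointwise mixed flag curvature; Li et al., 2026).** *Let $n\ge2$, $p\in(1,\infty)$ and $P\in\mathbb{SL}_p(n)$. The tangent space at $P$ contains a regular vector $Y$ and vectors $U^+,U^0,U^-$, none a multiple of $Y$, with*

$$
K_F(Y,\operatorname{span}\{Y,U^+\})>0,\quad K_F(Y,\operatorname{span}\{Y,U^0\})=0,\quad K_F(Y,\operatorname{span}\{Y,U^-\})<0 .
$$

*Proof.* See Appendices B.1 and B.2. ∎

Li et al. also count the directions of each sign, and those that interact with the opposite sign.

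**Definition 2.2 (Capacities).** For regular $Y$, let $E_+(Y)$ and $E_-(Y)$ be the sums of the eigenspaces of $R_Y$ with positive and negative eigenvalues, respectively. Put

$$
\mathcal N_\pm(Y)=\{U\in E_\pm(Y):\mathcal R^Y(U,V)=0\text{ for all }V\in E_\mp(Y)\},
$$

$$
\mathcal C_{\rm mix}(Y)=\min_\pm\dim E_\pm(Y),\qquad
\mathcal C_{\rm cpl}(Y)=\min_\pm\big(\dim E_\pm(Y)-\dim\mathcal N_\pm(Y)\big).
$$

Maximizing over regular $Y$ at a point, and then minimizing over points, defines $\mathcal C^{\rm mix}_{\mathbb{SL}}(n,p)$ and $\mathcal C^{\rm cpl}_{\mathbb{SL}}(n,p)$.

**Corollary 2.3 (Asymptotically maximal capacities; Li et al., 2026).** *For $n\geq2$ and $p\in(1,\infty)$,*

$$
\binom{n-1}{2}\le\mathcal C^{\rm cpl}_{\mathbb{SL}}(n,p)\le\mathcal C^{\rm mix}_{\mathbb{SL}}(n,p)\le\Big\lfloor\frac{n^2-2}{2}\Big\rfloor. \tag{3}
$$

*In particular, the ratio of either capacity to the upper bound tends to $1$ as $n\to\infty$.*

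*Proof.* See Appendix B.3. ∎

**Table 1: What each proof needs.**

| Ingredient | Li et al. (2026) | This paper |
|---|---|---|
| *Theorem 2.1* | | |
| Hessian of the norm | Computed by divided differences | Positive definiteness only |
| Orthogonality of root directions | Used | Not used |
| Connection along the geodesic | Solved on each root block | Skew symmetry only |
| Curvature | Homogeneous curvature formula | Jacobi equation |
| *Corollary 2.3* | | |
| Nonzero interaction | Explicit connection coefficients | A squared norm |
| Coupling of all modes | Analyticity and block separation | Continuity at one flagpole |

## 3 Conclusion

The mixed flag curvature of $\mathbb{SL}_p(n)$ follows from its two families of isometries. Left translations give Jacobi fields that grow and decay exponentially, while right rotations give one of constant length in the same plane. Their coexistence forces both signs of curvature for every $p\in(1,\infty)$.

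# Appendix

## A Related Work and Discussion

### A.1 Related Work

**Schatten metrics on matrix groups.** The closest work is Li et al. (2026), whose proof is the only earlier one we know for general $p$. From it we keep the diagonal flagpoles, the trace identity showing that they are geodesic, the symmetric and skew test directions, and the interpolation to zero curvature. The idea of detecting coupling at a flagpole with repeated entries is also theirs. For $p=2$, Gan et al. (2020) give an explicit sectional curvature formula. For even $p$, Andruchow et al. (2011) study the geodesics through a version of the Legendre map used in Lemma B.1.

**Curvature from Killing fields.** It is classical that Killing fields restrict to Jacobi fields. Writing the Jacobi equation with constant coefficients along a homogeneous geodesic is also an established method (Ziller, 1977). In Finsler geometry, Xu and Deng (2013) use Killing frames to compute the spray and the S-curvature. Xu et al. (2014) express the flag curvature of certain commuting pairs as a square, but our pairs do not commute. The first two equations in (10) below amount to Huang's formula on root vectors. The simplification comes from the third, which removes the need to solve for the connection. The second half of the proof of Lemma B.5 reproves, in our setting, Milnor's observation that a direction with skew adjoint $\operatorname{ad}$ has nonnegative sectional curvatures (Milnor, 1976, Lemma 1.2).

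### A.2 Discussion and Limitations

Proposition B.3 uses only that $g_X$ is an inner product, that $e^{tX}$ is a geodesic, and that left translations and right rotations are isometries. It therefore applies to any Finsler metric on $\mathrm{SL}(n)$ with these properties. We do not determine the exact capacities, and we do not address the composition results or the experiments of Li et al.

## B Proofs of the Theoretical Results

### B.1 Preliminaries

We first check that the usual Finsler theory applies on the open set of regular vectors.

**Lemma B.1 (Positive definiteness).** *For every regular $Y$, the form $g_Y$ is an inner product.*

*Proof.* The convex function $\frac12\|Z\|_{S_p}^2$ is smooth on invertible matrices, with gradient

$$
\Phi_p(Z)=\|Z\|_{S_p}^{2-p}\,Z(Z^\top Z)^{(p-2)/2}.
$$

This map is homogeneous of degree one. On the unit sphere it keeps the singular vectors and raises the singular values to the power $p-1$. If $1/p+1/q=1$, the image has Schatten-$q$ norm one and $(p-1)(q-1)=1$, so $\Phi_q\circ\Phi_p=\mathrm{id}$. The Hessian $D\Phi_p$ is therefore invertible, and by convexity it is positive definite. Restrict it to $\mathfrak{sl}(n)$ and left translate. ∎

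**Chern connection.** Identify elements of $\mathfrak{sl}(n)$ with left invariant vector fields. Given a regular $X\in\mathfrak{sl}(n)$, write $\langle\cdot,\cdot\rangle=g_X$, with norm $|\cdot|$, and let $\nabla$ be the Chern connection with reference field $X$. Isometries that preserve the field $X$ preserve $\nabla$. In particular $\nabla$ is left invariant, so each $\nabla_U$ is a linear operator on $\mathfrak{sl}(n)$. The two axioms defining the connection (Javaloyes and Soares, 2015, §2.3) read

$$
\nabla_UV-\nabla_VU=[U,V], \tag{4}
$$

$$
\langle\nabla_UV,W\rangle+\langle V,\nabla_UW\rangle=-2C(\nabla_UX,V,W). \tag{5}
$$

Here $C$ is the Cartan tensor at $X$, a trilinear form that vanishes when any argument is $X$.

**Jacobi equation.** The variation field $J$ of a family of geodesics around $\gamma$ satisfies

$$
D_t^2J+R_{\dot\gamma}J=0, \tag{6}
$$

where $D_t$ is the covariant derivative along $\gamma$ with reference vector $\dot\gamma$. See Bao et al. (2000, Chapter 5), or Javaloyes and Soares (2015, §3.4) for metrics that are smooth on an open cone.

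**Lemma B.2 (Diagonal geodesics).** *If $X\in\mathfrak{sl}(n)$ is diagonal and regular, then $e^{tX}$ is a geodesic and $N:=\nabla_X$ is skew adjoint.*

*Proof.* Let $U$ commute with $X$. Then $U$ commutes with $\Phi_p(X)$, which is a polynomial in $X$. By (5) and (4), for every $W$,

$$
\langle\nabla_WX,U\rangle-\langle\nabla_UX,W\rangle=\langle X,[U,W]\rangle=\operatorname{tr}\big(\Phi_p(X)[U,W]\big)=0. \tag{7}
$$

Take $U=X$. Since $\langle\nabla_WX,X\rangle=0$ by (5), we obtain $\nabla_XX=0$. Equation (5) now says that $N$ is skew adjoint. ∎

### B.2 Three Jacobi Fields and Proof of Mixed Flag Curvature

**Proposition B.3 (Rootwise signs).** *Let $X=\operatorname{diag}(\lambda_1,\dots,\lambda_n)\in\mathfrak{sl}(n)$ be regular, with $d=\lambda_i-\lambda_j\ne0$. Put $A=E_{ij}-E_{ji}$ and $S=E_{ij}+E_{ji}$. Then*

$$
\langle R_XA,A\rangle=|NA|^2>0,\qquad \langle R_XS,S\rangle=-3|NS|^2-d^2|S|^2<0. \tag{8}
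$$

*Proof.* Write vector fields along $\gamma(t)=e^{tX}$ as $\gamma(t)V(t)$. By left invariance, $D_t$ acts on $V$ as $\frac{d}{dt}+N$, and $R_{\dot\gamma}$ acts as $R_X$. For constant $Z$, equation (6) therefore gives

$$
\gamma(t)\,e^{\mu t}Z\ \text{ is a Jacobi field}\quad\Longrightarrow\quad R_XZ=-(N+\mu)^2Z. \tag{9}
$$

For each $s$, the curves

$$
e^{sE_{ij}}\gamma(t),\qquad e^{sE_{ji}}\gamma(t),\qquad \gamma(t)e^{sA}
$$

are isometric images of $\gamma$, hence geodesics. Their $s$-derivatives at $s=0$ are $\gamma(t)e^{-dt}E_{ij}$, $\gamma(t)e^{dt}E_{ji}$ and $\gamma(t)A$. By (9),

$$
R_XE_{ij}=-(N-d)^2E_{ij},\qquad R_XE_{ji}=-(N+d)^2E_{ji},\qquad R_XA=-N^2A. \tag{10}
$$

The difference of the first two equations is $R_XA=-N^2A+2dNS-d^2A$. Comparison with the third yields

$$
2NS=dA. \tag{11}
$$

The sum of the first two is then

$$
R_XS=-N^2S+2dNA-d^2S=3N^2S-d^2S. \tag{12}
$$

Since $N$ is skew adjoint, (10) and (12) give the two equalities in (8). Finally $NA\ne0$, because (11) gives $2\langle NA,S\rangle=-d|A|^2\ne0$. ∎

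*Proof of Theorem 2.1.* By left invariance we may take $P=I$. Apply Proposition B.3 to $Y=X=\operatorname{diag}(1,\dots,1,1-n)$ and $(i,j)=(1,n)$, so that $d=n$. For $0\le\tau\le1$, the matrix $U_\tau=(1-\tau)A+\tau S$ has $(1,n)$ entry equal to one, so it is not a multiple of $Y$. The flag curvature (2) of $\operatorname{span}\{Y,U_\tau\}$ is thus continuous in $\tau$. It is positive at $\tau=0$ and negative at $\tau=1$, and hence vanishes in between. ∎

### B.3 Proof of the Capacity Bounds

This part uses one more general fact (Javaloyes, 2020, Proposition 2.5). The Chern curvature $\mathcal R^X(U,V)$ differs from the curvature of the affine connection $\nabla$ by terms linear in $\nabla_UX$ and $\nabla_VX$. Consequently,

$$
\nabla_UX=\nabla_VX=0\quad\Longrightarrow\quad\mathcal R^X(U,V)=\nabla_U\nabla_V-\nabla_V\nabla_U-\nabla_{[U,V]}. \tag{13}
$$

**Lemma B.4 (Root directions are eigenvectors).** *In Proposition B.3, $A\in E_+(X)$ and $S\in E_-(X)$.*

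*Proof.* Conjugation by $\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_n)$, with $\varepsilon_k=\pm1$, is an isometric automorphism fixing $X$, so it commutes with $N$. The plane $\operatorname{span}\{A,S\}$ is the joint eigenspace of these conjugations for the character $\varepsilon_i\varepsilon_j$, and is therefore preserved by $N$. A skew adjoint operator on a Euclidean plane has scalar square. By (10) and (12), $A$ and $S$ are eigenvectors of $R_X$, and (8) gives the signs. ∎

By (11), that scalar is $-d^2m/4$, where $m=|A|^2/|S|^2$. The eigenvalues are thus $d^2m/4$ and $-d^2(4+3m)/4$, in agreement with Li et al. (2026, Proposition D.1).

Now let $n\ge3$. Put $X_0=\operatorname{diag}(1,\dots,1,1-n)$, fix a diagonal $T\in\mathfrak{sl}(n)$ with distinct entries, and define

$$
W_\pm=\operatorname{span}\{E_{ij}\mp E_{ji}:1\le i<j\le n-1\}.
$$

Both spaces have dimension $\binom{n-1}2$, and $S\mapsto[T,S]$ is a linear bijection from $W_-$ to $W_+$.

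**Lemma B.5 (Interaction at one flagpole).** *For every nonzero $S\in W_-$, we have $\mathcal R^{X_0}(S,[T,S])\ne0$.*

*Proof.* Take $X_0$ as the reference field, and let $\mathfrak l$ be its centralizer in $\mathfrak{sl}(n)$. This subalgebra contains $T$ and $W_\pm$. It is the fixed space of conjugation by $\operatorname{diag}(1,\dots,1,-1)$, which preserves $\nabla$. Hence $\nabla_UV\in\mathfrak l$ for $U,V\in\mathfrak l$.

For $U\in\mathfrak l$, equation (4) gives $NU=\nabla_UX_0$. So $N|_{\mathfrak l}$ is self adjoint by (7). Being also skew adjoint, it is zero. Thus (13) applies on $\mathfrak l$, and by (5) the operator $\nabla_U$ is skew adjoint for every $U\in\mathfrak l$.

Put $A=[T,S]$ and $M=\nabla_A-\operatorname{ad}A$, so that $MU=\nabla_UA$. Conjugation by the rotation $e^{sA}$ fixes $X_0$ and preserves the Schatten norm, so it preserves $g_{X_0}$. Therefore $\operatorname{ad}A$ is skew adjoint, and so is $M$. For $U\in\mathfrak l$ we have $\langle MA,U\rangle=-\langle A,\nabla_UA\rangle=0$, whence $\nabla_AA=MA=0$. By (13),

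$$
\langle\mathcal R^{X_0}(S,A)A,S\rangle=\langle-\nabla_AMS+M[A,S],\,S\rangle=\langle MS,\,\nabla_AS-[A,S]\rangle=|MS|^2 .
$$

This is positive, because

$$
0<|A|^2=\langle A,\nabla_TS-\nabla_ST\rangle=-\langle MT,S\rangle+\langle MS,T\rangle=2\langle MS,T\rangle. \qquad\blacksquare
$$

*Proof of Corollary 2.3.* For every regular $Y$ we have $R_YY=0$, so $\dim E_+(Y)+\dim E_-(Y)\le n^2-2$. This gives the last inequality in (3). The middle one holds by definition, and the first is trivial for $n=2$.

Let $n\ge3$ and $X=X_0+\epsilon T$. For small $\epsilon>0$, the matrix $X$ is regular and has distinct diagonal entries, so $W_\pm\subseteq E_\pm(X)$ by Lemma B.4. The Chern curvature is continuous in the regular reference vector, and the unit sphere of $W_-$ is compact. After decreasing $\epsilon$, Lemma B.5 therefore gives

$$
\mathcal R^X(S,[T,S])\ne0\qquad\text{for all }S\in W_-\setminus\{0\}.
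$$

Every nonzero element of $W_+$ is such a bracket $[T,S]$. Hence $W_\pm\cap\mathcal N_\pm(X)=\{0\}$ for both signs, and $\mathcal C_{\rm cpl}(X)\ge\binom{n-1}2$. Left translation carries this bound to every point, which proves (3). Both ends of (3) are asymptotic to $n^2/2$, and the limits follow. ∎
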